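# Sharp Estimates for Wishart Matrix Moments of Growing Order

Claude

*Autonomous unpublished manuscript*

---

ABSTRACT

Bishop, Del Moral and Niclas proved full matrix versions of the semi-circle and Marchenko–Pastur laws for real non-isotropic Wishart matrices. Their theorem concerns moments of fixed order, for covariance matrices whose spectral moments converge. We replace it by two-sided relative estimates in the Loewner order, valid for every covariance, sample size and order.

We then determine exactly the orders for which the two laws hold. The $n$-th matrix moment is asymptotic to its non-crossing part if and only if $n=o(n_\star)$, where $n_\star$ is an explicit function of the covariance spectrum and the sample size. No condition is placed on spikes, on the spectral edge or on the aspect ratio.

---

# 1 Introduction

Consider independent Gaussian vectors $X_1,\dots,X_N$ in $\mathbb R^r$ with mean zero and covariance $P>0$. Their sample covariance, its fluctuation, and the Gaussian limit of that fluctuation are

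$$P_N=\frac1N\sum_{j\le N}X_jX_j',\qquad \mathcal H_N=\sqrt N\,(P_N-P),\qquad \mathcal H=P^{1/2}\,\frac{\mathcal W+\mathcal W'}{\sqrt2}\,P^{1/2},$$

where $\mathcal W$ has independent standard Gaussian entries.

Exact expressions for the moments of these matrices come from spherical polynomials [16], genus expansions [18], bijections [20] and recursions [13]. They become hard to estimate as the order grows. For a fixed order, Bishop, Del Moral and Niclas [5, theorem 1.2] showed that the full matrix moments are dominated in large dimension by explicit polynomials in $P$, indexed by non-crossing partitions. We quantify this approximation at all orders, and we locate the order at which it fails.

## 1.1 Organisation

Sections 1.2 and 1.3 give the notation and the results. Section 2 collects combinatorial and random walk estimates. Section 3 studies the leading matrix polynomial and its first correction. The theorems are proved in Section 4, and one technical lemma is proved in the Appendix.

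## 1.2 Description of the models

Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $P$. Set $p_d=\mathrm{Tr}(P^d)$ for $d\ge1$, and let $\mathbf r=p_1/\lambda_1$ be the effective rank. Matrix inequalities refer to the Loewner order. By orthogonal equivariance we take $P$ diagonal, and then all matrix moments are diagonal. The letters $c,C$ denote positive constants, universal unless stated otherwise.

As in [5, theorem 1.1 and corollary 3.2], with $(N)_m$ the falling factorial, we write

$$\mathbb E[(NP_N)^n]=\sum_{m=1}^n(N)_m\,M^\circ_{n,m}=\sum_{m=1}^nN^m\,\partial^\circ_{n,m},\qquad 
\mathbb E[\mathcal H_N^n]=\sum_{1\le m\le n/2}N^{m-n/2}\,\partial_{n,m}.$$

In particular $\partial_{2n,n}=\mathbb E[\mathcal H^{2n}]$. Define

$$F_{n,l}=\sum_{d_0+\dots+d_l=n,\ d_j\ge1}d_0\;p_{d_1}\cdots p_{d_l}\;P^{d_0}$$

and

$$\Sigma^\circ_{n,m}=\frac1n\binom nmF_{n,n-m},\qquad \Sigma_{n,m}=\frac1{n-m}\binom{n-m}mF_{n,n-m},\qquad\Sigma_n=\Sigma_{2n,n}.$$

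We shall see that these are the parts of $M^\circ_{n,m}$, $\partial_{n,m}$ and $\mathbb E[\mathcal H^{2n}]$ with the most trace factors. Thus $\Sigma^\circ_{n,m}$ and $\Sigma_n$ are the non-crossing polynomials of [5]. Theorem 1.2 of [5] states that, for fixed $n$ and when all $r^{-1}p_d$ converge,

$$\mathbb E[\mathcal H^{2n}]=\Sigma_n+\mathrm O(r^{n-1})I,\qquad M^\circ_{n,m}=\Sigma^\circ_{n,m}+\mathrm O(r^{n-m-1})I.\tag{1.1}$$

We attach three parameters to each of the following matrices $A$.

| $A$ | $NP_N$ | $N(P_N-P)$ | $\mathcal H$ |
|---|---|---|---|
| $(\mu,a,b)$ | $(N,0,1)$ | $(0,N,1)$ | $(0,1,0)$ |

A *path* starts at an integer height $d_0\ge1$ and stays positive until it ends at $0$. From height $h+1$ it may take the following steps.

| type | length | label | weight |
|---|---|---|---|
| $\mu$ | $1$ | $0$ | $\mu$ |
| $a$ | $2$ | $d\ge0$ | $a\,p_d$ if $d\ge1$, and $a\,h$ if $d=0$ |
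| $b$ | $1$ | $d\ge0$ | $b\,p_d$ if $d\ge1$, and $b\,h$ if $d=0$ |

A step changes the height by its label minus its length. A step of type $a$ or $b$ with label $0$ is a *defect*. The weight of a path is $P^{d_0}$ times the product of its step weights. Let $L_{n,k}$ be the total weight of the paths with total length $n$ and $k$ defects.

## 1.3 Statement of some main results

The first result determines every coefficient of the matrix moments up to a factor $2^k$.

**Theorem 1.1.** In each of the three models, $\mathbb E[A^n]=\sum_{k\ge0}A_{n,k}$ with

$$L_{n,k}\le A_{n,k}\le2^kL_{n,k}.\tag{1.2}$$

These inequalities hold coefficient by coefficient, as polynomials in $N,P,p_1,p_2,\dots$.

For example, if $A=\mathcal H$ then $L_{4,0}=p_1^2P^2+p_1p_2P$, $L_{4,1}=3p_1P^3+p_2P^2+p_3P$ and $L_{4,2}=3P^4$. The exact value is $\mathbb E[\mathcal H^4]=L_{4,0}+L_{4,1}+5P^4$.

The second result is a relative and dimension-free form of (1.1).

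**Theorem 1.2.** For every $P$ and all $1\le m\le n$,

$$\Sigma^\circ_{n,m}\le\partial^\circ_{n,m}\le M^\circ_{n,m}\le(1+2n/\mathbf r)^{n-m}\,\Sigma^\circ_{n,m}.$$

If $2m\le n$, then also

$$\Sigma_{n,m}\le\partial_{n,m}\le(1+2n/\mathbf r)^{n-m}\,\Sigma_{n,m}.$$

In particular, $\Sigma_n\le\mathbb E[\mathcal H^{2n}]\le(1+4n/\mathbf r)^n\,\Sigma_n$.

The first estimate is optimal up to a factor two in the exponent. Indeed, for $P=I$ and $m=1$ the ratio of $M^\circ_{n,1}$ to $\Sigma^\circ_{n,1}$ is $\prod_{j<n}(1+2j/r)\ge(1+2n/r)^{(n-1)/2}$.

Theorem 1.2 extends the matrix laws for $P_N$, $\mathcal H_N$ and $\mathcal H$ to all $n=o(\sqrt{\mathbf r})$. For a given covariance the true range may be much larger. We find it in the Wishart case (W) and in the Gaussian case (G):

$$\begin{aligned}
\text{(W)}\quad&\mathcal M_n=\mathbb E[(NP_N)^n],&&\mathcal S_n=\textstyle\sum_mN^m\Sigma^\circ_{n,m},&&\mathcal M_{n,k}=A_{n,k};\\
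\text{(G)}\quad&\mathcal M_n=\mathbb E[\mathcal H^{2n}],&&\mathcal S_n=\Sigma_n,&&\mathcal M_{n,k}=A_{2n,k}.
\end{aligned}$$

There is a unique $s_\star\in(0,1/\lambda_1)$ for which the numbers $u_i=\lambda_is_\star/(1-\lambda_is_\star)$ satisfy $\sum u_i^2=N$ in case (W), and $\sum u_i^2=\sum u_i$ in case (G). Set

$$D=\sum_iu_i(1+u_i),\qquad\Gamma=\sum_iu_i^2(1+u_i),\qquad n_\star=\frac D{\Gamma^{1/3}},\qquad\tau=\frac n{n_\star}.$$

We have $\Gamma\ge1$, because $N\ge1$ in case (W) and $u_1\ge1$ in case (G). Hence $n_\star\le D$.

**Theorem 1.3.** In both cases, for every $P$ and $N$, the following hold.

(i) We have $\mathcal M_{n,0}=\mathcal S_n$, and for all $n,k\ge1$,

$$0\le\mathcal M_{n,k}\le C^k\Big(\frac{\tau^{3/2}}{\sqrt k}+\frac nD\Big)^k\mathcal S_n.\tag{1.3}$$

Consequently, for $n\le cD$,

$$\mathcal S_n\le\mathcal M_n\le e^{C(\tau+\tau^3)}\,\mathcal S_n.\tag{1.4}$$

(ii) For each $\delta>0$ there is $c_\delta>0$, depending only on $\delta$, such that $n\ge2$ and $\tau\ge\delta$ imply

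$$\mathrm{Tr}\,\mathcal M_n\ge(1+c_\delta\,\tau^{3/2})\,\mathrm{Tr}\,\mathcal S_n.$$

The following criterion is immediate.

**Corollary 1.4.** Along any sequence of parameters $(r,P,N,n)$ with $n\ge2$,

$$\|\mathcal S_n^{-1/2}\mathcal M_n\mathcal S_n^{-1/2}-I\|_{op}\to0\iff\frac{\mathrm{Tr}\,\mathcal M_n}{\mathrm{Tr}\,\mathcal S_n}\to1\iff\frac n{n_\star}\to0.$$

For $P=I$ one finds $n_\star=(2r)^{2/3}$ in case (G), and $n_\star=(Nr)^{1/6}(\sqrt N+\sqrt r)^{2/3}$ in case (W).

A single eigenvalue can change the threshold. In case (W), take $N=r$ and $P=\mathrm{diag}(2+\epsilon,1,\dots,1)$ with $0\le\epsilon\le1$. The defining equation gives $u_1^2\asymp r(\epsilon+1/u_1)$, so that $n_\star\asymp\min(r^{2/3},\sqrt{r/\epsilon})$.

We do not determine the exact range for $\mathcal H_N$ at finite $N$. Nor do we treat the products with general interposed matrices $Q_i$ considered in [5].

We now compare these statements with earlier work. Sharp bounds on high isotropic moments are due to Ledoux [14] and to Brailovskaya and van Handel [6]. The extremum principle of [6] also covers general $P$. It gives an exponential growth rate of at least $(\sqrt{N\lambda_1}+\sqrt{p_1})^2$, which in general exceeds that of $\mathcal S_n$. Example 1.11 of [6] shows that a spike prevents one from combining the correct rate with the isotropic scale.

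Bandeira, Boedihardjo and van Handel [3, theorem 2.7] compare the trace moments of arbitrary Gaussian matrices with their free analogues. Applied to $\mathcal H$, their bound gives a moment ratio tending to one at best for $n=o(\mathbf r^{1/7})$. Parraud [17] reaches $n=o(r^{2/3})$ for operator-valued polynomials in GUE matrices, with a one-sided bound and a loss $e^{o(n)}$. Both works treat far more general models than ours.

In case (W), $n_\star$ is the ratio of the centering to the scaling in the Tracy–Widom theorems of El Karoui [9] and of Lee and Schnelli [15], which assume a regular edge. Theorem 1.3 shows that this ratio governs the matrix moments of every covariance.

Several tools are borrowed.

- The encoding by three pairings is that of Goulden and Jackson [12]. Merging faces by twisting edges goes back to Edmonds [8].
- Counting maps regardless of genus through scalar equations and height-dependent weights appears in [2, 10].
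- Excursion areas describe graph surplus in [19] and high moments in [11].
- The use of one-sided deviations in lemma 2.3 follows [1]. That work fixes the offspring law, whereas we need constants that are uniform in it.
- The contour in lemma A.1 is modelled on [4].

# 2 Some preliminary results

## 2.1 Two combinatorial estimates

We use the cycle lemma [7] in the following form.

**Lemma 2.1.** Let $x_1,\dots,x_\ell$ be integers with sum $-d<0$. At most $d$ of the $\ell$ cyclic shifts give a walk from $d$ that is positive before time $\ell$. Exactly $d$ do so if all $x_j\ge-1$.

*Proof.* Extend the sequence periodically. The shifts in question correspond to the times in $(\ell,2\ell]$ at which the partial sums reach a strict new minimum. The running minimum falls by $d$ over this period. It falls by at least one at each such time, and by exactly one if all $x_j\ge-1$. □

Put $\psi(s)=\sum_{d\ge1}p_ds^{d-1}=\sum_i\lambda_i/(1-\lambda_is)$.

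**Lemma 2.2.** For $1\le l<n$ we have $F_{n,l-1}\le\dfrac n{(n-l)\,\mathbf r}\,F_{n,l}$.

*Proof.* Let $m=n-l$. Then $F_{n,l-1}$ and $F_{n-1,l-1}$ are the coefficients of $s^m$ and $s^{m-1}$ in $P(I-sP)^{-2}\psi^{l-1}$. Each diagonal entry of this series is a positive combination of products $R=\sum R_js^j$ of $l+1$ factors $(1-\lambda s)^{-1}$, with $\lambda\le\lambda_1$.

Coefficientwise we have $\lambda(1-\lambda_1s)/(1-\lambda s)\le\lambda_1$, and hence $(1-\lambda_1s)R'\le(l+1)\lambda_1R$. This gives $mR_m\le n\lambda_1R_{m-1}$. It remains to note that $p_1F_{n-1,l-1}\le F_{n,l}$. □

## 2.2 A critical random walk

Let $\phi=N+s\psi$ in case (W), and $\phi=\psi$ in case (G). In both cases the equation for $s_\star$ reads $s\phi'/\phi=1$. Its left side increases strictly from $0$ to $\infty$ on $(0,1/\lambda_1)$. Set

$$\gamma=\phi(s_\star)/s_\star,\qquad\varphi(w)=\phi(s_\star w)/\phi(s_\star)=\sum_{j\ge0}\pi_jw^j.$$

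Let $\xi_1,\xi_2,\dots$ be independent with law $(\pi_j)$. They have mean one. Write $\sigma^2$ for their variance, $v=n\sigma^2$, and $Y_j=\sum_{l\le j}(1-\xi_l)$.

In case (W), $\sigma^2=2\Gamma/D$. In case (G), $\sigma^2=4\sum u_i^3/D$, and $\sum u_i^3\ge\sum u_i^2$ by Cauchy–Schwarz. So in both cases $2\Gamma/D\le\sigma^2\le4\Gamma/D$. Since $\Gamma\ge\max(1,u_1^3)$, we obtain

$$n\sqrt v/D\asymp\tau^{3/2},\qquad n/D\le\tau,\qquad(1+u_1)^2\le2v/\tau.\tag{2.1}$$

Direct differentiation shows that

$$\varphi''(w)/\sigma^2\ \text{ is a convex combination of the functions }\ (1+u_i(1-w))^{-3}.\tag{2.2}$$

For $0<q<1$ let $\rho(d)=\max(d,0)\,q^d$. Let $\mathbb Q_{n,k}$ be the law of $(\xi_1,\dots,\xi_n)$ reweighted in proportion to $\rho(Y_n+k)$. Let $Y^\star\ge0$ be the largest sum of the $1-\xi_j$ over a cyclic interval of indices, possibly empty.

**Lemma 2.3.** For all integers $n\ge1$, $k\ge0$ and all $p\ge2$,

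$$\|Y^\star\|_{L^p(\mathbb Q_{n,k})}\le C\big(\sqrt{pn\sigma^2}+p+k\big).$$

The proof is given in the Appendix.

# 3 Matrix moment polynomial formulae

This section uses theorem 1.1, whose proof in Section 4.1 does not depend on it.

## 3.1 The leading terms

Consider a path of length $n$ with $m$ steps of type $\mu$ or $a$. It has $n-m$ steps of type $a$ or $b$. Its total number of steps is $\ell=n$ if $A=NP_N$, and $\ell=n-m$ otherwise. Its labels and $d_0$ add up to $n$.

Without defects all increments are at least $-1$. By lemma 2.1, the defect-free paths therefore have total weight $\ell^{-1}\binom\ell mF_{n,n-m}$, apart from the power of $N$. This identifies the leading polynomials of Section 1.2, and it gives $\mathcal M_{n,0}=\mathcal S_n$.

In both cases (W) and (G), the paths contributing to $\mathcal S_n$ have $n$ steps, and an increment $j-1$ has weight $[s^j]\phi$. Fix $i$ and take $q=\lambda_is_\star$. Lemma 2.1 and Lagrange inversion give

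$$\mathcal S_n(i,i)=\frac{\gamma^n}n\,\mathbb E\rho(Y_n),\qquad\sum_{n\ge1}\mathcal S_nt^n=\sum_{d\ge1}P^ds(t)^d,\quad\text{where }s(t)=t\phi(s(t)).\tag{3.1}$$

By lemma 2.1 again, a cyclically invariant function of the steps has the same law under the normalized $(i,i)$ path weights as under $\mathbb Q_{n,0}$. In case (W), all these objects make sense for real $N>0$.

**Lemma 3.1.** We have $\mathcal S_{n+1}\le\gamma\,\mathcal S_n$ for $n\ge1$, for every real $N>0$.

*Proof.* Replace $P$ by $P\otimes I_j$ and $N$ by $\lceil jN\rceil$. This multiplies every $p_d$ by $j$. By theorem 1.1, the diagonal entries of $j^{-n}\mathcal M_n$ converge to those of the original $\mathcal S_n$ as $j\to\infty$.

Diagonal entries of the moments of a positive semi-definite random matrix are log-convex in $n$. Hence $\mathcal S_{n+1}(i,i)/\mathcal S_n(i,i)$ is non-decreasing. It cannot exceed $\gamma$, since $\rho(Y_n)\le n$ gives $\mathcal S_n(i,i)\le\gamma^n$. □

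**Lemma 3.2.** In case (W), let $K+1$ be the number of steps of type $\mu$, and let $\kappa=2nN/D$. Then $\mathbb E_{\mathbb Q_{n,0}}[z^K]\le e^{\kappa(z-1)}$ for all $z\ge1$.

*Proof.* The case $n=1$ is trivial. A horizontal step has weight $p_1$ and can be inserted before any step of a path. By lemma 3.1, the expected number of horizontal steps is

$$(n-1)\,p_1\,\mathcal S_{n-1}(i,i)/\mathcal S_n(i,i)\ge(n-1)\,p_1/\gamma=(n-1)\,\pi_1.$$

Since $\xi_1$ has mean one, $1-\pi_1\le2\pi_0=2N/D$. Therefore

$$N\,\partial_N\log\big(\mathcal S_n(i,i)/N\big)=\mathbb E_{\mathbb Q_{n,0}}K\le2nN/D.$$

The quantity $D$ increases with $N$. Dividing by $N$ and integrating from $N$ to $zN$ gives the claim. □

## 3.2 The first correction

The series $B(w)=\sum_{j\ge2}(j-1)\pi_jw^j/\pi_0$ is a probability generating function. Define $\Omega(d)\ge0$ by

$$\sum_{d\ge2}\Omega(d)w^d=\frac{w^2\varphi''(w)}{\varphi(w)-w\varphi'(w)}=\frac{wB'(w)}{1-B(w)},\tag{3.2}$$

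and set $\Omega(d)=0$ for $d<2$.

**Lemma 3.3.** We have $\mathrm{Tr}\,\mathcal M_{n,1}\ge\frac12\gamma^n\,\mathbb E\,\Omega(Y_n)$.

*Proof.* Let $y_h$ be the generating function of the paths from height $h$ with one defect. Here $t$ marks steps and the factor $P^h$ is omitted. Write $s=s(t)$, and let $\Delta=\phi(s)$ in case (W) and $\Delta=s\phi(s)$ in case (G). Decomposing at the first step gives

$$y_0=0,\qquad y_{h+1}=h\,s^{h+1}/\Delta+t\sum_{j\ge0}([s^j]\phi)\,y_{h+j}.$$

This system has a unique solution in formal power series. Put $m_1=s\phi'/\phi$ and $m_2=s^2\phi''/\phi$. Substitution shows that the solution is

$$y_h=\frac{s^h}{\Delta(1-m_1)}\Big[\binom h2+\frac{h\,m_2}{2(1-m_1)}\Big].$$

Hence $\sum_hp_hy_h$ equals

$$\frac{m_2}{2(1-m_1)^2}\ \text{ in case (W)},\qquad\frac{m_2}{(1-m_1)^2}+\frac{m_1}{1-m_1}\ \text{ in case (G)}.$$

Lagrange's formula states that $[t^n]\,g(s)/(1-m_1)=[s^n]\,g\phi^n$. The series $m_1\phi^n$ and $m_2/(1-m_1)$ have non-negative coefficients. The lower bound in (1.2) therefore gives

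$$\mathrm{Tr}\,\mathcal M_{n,1}\ge\tfrac12[s^n]\,\frac{m_2}{1-m_1}\,\phi^n=\tfrac12\gamma^n\,\mathbb E\,\Omega(Y_n).\qquad\square$$

# 4 Proof of the main results

## 4.1 Proof of theorem 1.1

The third model follows from the second by extracting the coefficient of $N^{n/2}$, so we treat the first two. All series are formal. Since $r$ is arbitrary, the $p_d$ may be regarded as indeterminates.

Let $\alpha,\beta$ be pairings of $\{1,\dots,2n\}$. Call the cycles of $\alpha\cup\beta$ *faces*, and say that a cycle on $2l$ points has degree $l$. For $A=NP_N$,

$$\prod_{\text{faces}}\mathrm{Tr}(A^{\deg})=\sum_{i,j}\ \prod_{x=1}^{2n}X_{j(x)}(i(x)),$$

where $i$ is constant on the pairs of $\beta$, and $j$ is constant on those of $\alpha$.

By Isserlis' formula, the expectation is a sum over a third pairing $\varepsilon$. Each cycle of $\alpha\cup\varepsilon$ contributes $N$, and each cycle of $\beta\cup\varepsilon$ of degree $d$ contributes $p_d$. Centering $A$ removes exactly those $\varepsilon$ that share a pair with $\alpha$.

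There are $(2l-1)!$ pairs $(\alpha,\beta)$ forming one face on $2l$ given points. So the weighted sum of all triples, with factor $t^n/(2n)!$, is

$$Z=\mathbb E\exp\Big[\sum_{l\ge1}\frac{t^l}{2l}\mathrm{Tr}(A^l)\Big]=\mathbb E\det(I-tA)^{-1/2}.$$

The connected triples sum to $\log Z$. The one-face triples sum to $\sum_nt^n\,\mathbb E\,\mathrm{Tr}(A^n)/(2n)$.

*Comparison of the two sums.* A connected triple defines a connected bipartite graph. Its vertices are the cycles of $\alpha\cup\varepsilon$ and of $\beta\cup\varepsilon$, and its edges are the pairs of $\varepsilon$. Fix a spanning tree for each such graph, and let $k$ be the number of remaining edges. The weight monomial determines $k$.

To *twist* an edge $\{x,y\}$ is to conjugate $\alpha$ by the transposition $(x\,y)$. This preserves the graph and the weight. Twists of the $k$ non-tree edges split the connected triples into orbits of size at most $2^k$. We claim that each orbit contains a one-face triple.

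Suppose that some face is not the whole set. It meets each vertex in an even number of points. So the edges with exactly one point in this face form a subgraph with even degrees, which is non-empty by connectedness. This subgraph contains a cycle, and hence a non-tree edge. Twisting that edge merges two faces. Iterating proves the claim.

Thus each coefficient of the one-face sum lies between $2^{-k}$ times and $1$ times the corresponding coefficient of $\log Z$.

*Passage to matrices.* The operator $\mathcal D=2\sum_dd\,P^d\,\partial/\partial p_d$ preserves coefficientwise inequalities. Its $i$-th diagonal entry is $2\lambda_i\partial_{\lambda_i}$. We can write $A=P^{1/2}A_0P^{1/2}$ with $A_0$ not depending on $P$. Hence $\mathcal D$ sends $\mathbb E\,\mathrm{Tr}(A^n)/(2n)$ to $\mathbb E[A^n]$. Let $A_{n,k}$ be the image of the part with parameter $k$.

Let $g$ be an independent standard Gaussian vector. Then $Z=\mathbb Ee^{tg'Ag/2}$. Given $g$, the variable $g'Ag$ has the law of $\zeta\,g'Pg$, where $\zeta=\chi^2_N$ in the first model and $\zeta=\chi^2_N-N$ in the second. Therefore

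$$Z=\mathbb E\,\Phi(\zeta),\qquad\Phi(\zeta)=\exp\sum_{d\ge1}\frac{p_d(t\zeta)^d}{2d}.$$

It follows that $\mathcal D\log Z=\sum_{d\ge1}P^dz_d$, where $z_h=\mathbb E[(t\zeta)^h\Phi(\zeta)]/Z$.

The integration by parts formula $\mathbb E[\zeta f]=\mu\,\mathbb Ef+2\,\mathbb E[(a+b\zeta)f']$ yields

$$z_{h+1}=t\mu z_h+2h\,(at^2z_{h-1}+btz_h)+\sum_{d\ge1}p_d\,(at^2z_{h+d-1}+btz_{h+d}),\qquad z_0=1.$$

This is the first-step recursion for our paths, with defect weights doubled. Hence $[t^n]\,\mathcal D\log Z=\sum_k2^kL_{n,k}$.

The monomials of $L_{n,k}$ have degree $n-k$ in $(N,p_1,p_2,\dots)$. So do those obtained by applying $\mathcal D$ to graphs with $n+1-k$ vertices. The two meanings of $k$ therefore agree, and (1.2) follows. □

## 4.2 Proof of theorem 1.2

The lower bounds on $\partial^\circ_{n,m}$ and $\partial_{n,m}$ follow from Section 3.1. Write $m^{(k)}=m(m+1)\cdots(m+k-1)$. Lemma 2.2 gives

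$$m^{(k)}F_{n,n-m-k}\le(n/\mathbf r)^kF_{n,n-m}.\tag{4.1}$$

Take a path with $k$ defects and $m$ steps of type $\mu$ or $a$. The height at any time is the sum of the remaining decrements. Before the $j$-th defect from the end it is therefore at most $m+j$. So the factors $h$ of the defects have product at most $m^{(k)}$.

By lemma 2.1 and (4.1), the total weight of these paths, apart from the power of $N$, is at most

$$\frac1\ell\binom\ell m\binom{n-m}k\,m^{(k)}F_{n,n-m-k}\le\binom{n-m}k\Big(\frac n{\mathbf r}\Big)^k\,\frac1\ell\binom\ell mF_{n,n-m}.$$

Multiplying by $2^k$ and summing gives the upper bounds on $\partial^\circ_{n,m}$ and $\partial_{n,m}$.

We turn to $M^\circ_{n,m}$. Each $N^l$ is a non-negative combination of the $(N)_m$, with coefficient one at $m=l$. Hence $\partial^\circ_{n,m}\le M^\circ_{n,m}$, and coefficientwise bounds pass to the basis $(N)_m$.

In $\sum_k2^kL_{n,k}$, merge the two kinds of downward step into one of weight $N+2h$. At the $j$-th downward step from the end we have $h\le j-1$. Thus, coefficientwise,

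$$\mathbb E[(NP_N)^n]\le\sum_lN(N+2)\cdots(N+2l-2)\,\Sigma^\circ_{n,l}.$$

The product here equals $l!\,[t^l](1-2t)^{-N/2}$. For $l=m+k$, its coefficient on $(N)_m$ is

$$\frac{l!}{m!}[t^l]\big((1-2t)^{-1/2}-1\big)^m\le\frac{l!}{m!}[t^l]\Big(\frac t{1-2t}\Big)^m=\binom{m+k}k2^km^{(k)}.$$

Now use $\binom n{m+k}\binom{m+k}k=\binom nm\binom{n-m}k$ and (4.1), and sum over $k$. □

## 4.3 Proof of theorem 1.3 (i)

Fix $i$ and set $q=\lambda_is_\star$. By (2.1), the estimate (1.3) will follow from

$$\mathcal M_{n,k}(i,i)\le\Big(\frac{Cn}{kD}\Big)^k(\sqrt{kv}+k)^k\,\mathcal S_n(i,i).\tag{4.2}$$

*Case (G).* A path has $n$ steps, so we may assume $k\le n$. The $k$ defects have increment $-2$. Write the other increments as $\xi_j-1$. Then $d_0=Y_{n-k}+2k$.

Every height is at most $Y^\star+2k$, where $Y^\star$ is computed from these $n-k$ steps and is zero if $k=n$. This bound is cyclically invariant. By (1.2) and lemma 2.1,

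$$\mathcal M_{n,k}(i,i)\le\frac{2^k}n\binom nkF_{2n,n-k}(i,i)\;\mathbb E_{\mathbb Q_{n-k,2k}}\big[(Y^\star+2k)^k\big].$$

Lemma 2.2 gives $F_{2n,n-k}\le(2/\mathbf r)^k\,n\,\mathcal S_n$. By Cauchy–Schwarz,

$$D^2/4=\Big(\sum u_j\Big)^2\le D\sum\frac{u_j}{1+u_j}=D\,s_\star p_1\le D\,\mathbf r.$$

Lemma 2.3 now gives (4.2).

*Case (W).* A path with $k$ defects is a defect-free path with $k$ marked steps of type $\mu$. Each mark multiplies the weight by $h/N$. The last step has $h=0$, and the other $K$ steps of type $\mu$ have $h\le\min(Y^\star,K)$. Hence

$$\frac{\mathcal M_{n,k}(i,i)}{\mathcal S_n(i,i)}\le\Big(\frac2N\Big)^k\,\mathbb E_{\mathbb Q_{n,0}}\Big[\binom Kk\min(Y^\star,K)^k\Big].$$

Use $\binom Kk\le y^{-k}(1+y)^K$ with $y=k/\kappa$.

If $y\le1$, Cauchy–Schwarz and lemma 3.2 bound the expectation by $y^{-k}e^{3k/2}\|Y^\star\|_{2k}^k$, and lemma 2.3 applies.

If $y>1$, the inequality $K^k\le k^ke^K$ and lemma 3.2 bound it by $y^{-k}k^ke^{2ek}$.

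Since $\kappa/N=2n/D$, we obtain (4.2) in either situation.

*Summation.* By Cauchy–Schwarz, for $x\ge0$,

$$\sum_{k\ge1}(x/\sqrt k)^k\le\sum_{k\ge1}x^k/\sqrt{k!}\le(e^{2x^2}-1)^{1/2}\le\sqrt2\,x\,e^{x^2}.$$

Apply $(x+y)^k\le(2x)^k+(2y)^k$ in (1.3). For $n\le cD$ this gives

$$\mathcal M_n\le\big(1+C\tau^{3/2}e^{C\tau^3}+Cn/D\big)\,\mathcal S_n.$$

Since $n/D\le\tau$, the estimate (1.4) follows. □

## 4.4 Proof of theorem 1.3 (ii)

In this section constants may depend on $\delta$. By (2.1), $1+u_1\le C\sqrt v$. In view of lemma 3.3, it suffices to prove that

$$\mathrm{Tr}\,\mathcal S_n\le C\gamma^n\tau^{-3/2}\qquad\text{and}\qquad\mathbb E\,\Omega(Y_n)\ge c.\tag{4.3}$$

Let $T(z)=\sum_{j\ge1}T_jz^j$ solve $T=z\varphi(T)$. Then $(T_j)$ is the law of the size of a critical Galton–Watson tree, and $s(t)=s_\star T(\gamma t)$. From (3.1) we get, for $j\ge1$,

$$\begin{aligned}
\text{(W)}\quad&\mathrm{Tr}\,\mathcal S_j=D\gamma^j\,T_{j+1};\\
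\text{(G)}\quad&\mathrm{Tr}(P\mathcal S_j)=\phi(s_\star)\gamma^j\,T_{j+1},\qquad\mathrm{Tr}\,\mathcal S_j=\tfrac12D\gamma^j\,[z^{j+1}]T^2.
\end{aligned}$$

By lemma 3.1 and the identity $T_2=\pi_1T_1$, the sequence $T_j$ is non-increasing. In both cases it follows that

$$\mathrm{Tr}\,\mathcal S_n\le D\gamma^n\,T_{\lceil n/2\rceil}.\tag{4.4}$$

*Step 1: the size of $T_n$.* For $j\ge n/2$, let $x=1-T(j/(j+1))$. Then $\varphi(1-x)-(1-x)=(1-x)/j$. Integrating (2.2) twice gives

$$\frac{\sigma^2x^2}{2(1+u_1x)}\le\frac{1-x}j\le\frac{\sigma^2x^2}2.$$

Since $1+u_1\le C\sigma\sqrt j$, this implies $x\asymp1/(\sigma\sqrt j)$. Equivalently,

$$\Theta_j:=\sum_lT_l\min(1,l/j)\asymp\frac1{\sigma\sqrt j}.\tag{4.5}$$

Monotonicity gives $jT_j\le2\Theta_j$. With (4.4) and (2.1), this proves the first half of (4.3).

For positive integers $J,J'$, splitting the sum at $n$ and at $J'n$ gives

$$\Theta_{Jn}\le\Theta_n/J+J'nT_n+\Theta_{J'n}.$$

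Choose $J$, and then $J'$, large in terms of $\delta$. By (4.5) we obtain $nT_n\ge c/\sqrt v$.

*Step 2: a local lower bound.* Lagrange inversion gives $\mathbb P(Y_n=d)=\frac nd[z^n]T^d$ for $d\ge1$. The total size of $d-1$ independent trees is at least $n/2$ with probability at most $2(d-1)\Theta_n$. This is at most $1/2$ when $d-1\le c_1\sqrt v$, for a small constant $c_1$.

For such $d$, consider the $d$ disjoint events in which a specified tree has more than $n/2$ of the $n$ vertices. Monotonicity gives $[z^n]T^d\ge d\,T_n/2$.

If $c_1\sqrt v<1$, we use instead $[z^n]T^2\ge(n-1)T_n^2$, which gives $\mathbb P(Y_n=2)\ge c/v\ge cc_1/\sqrt v$.

In all cases, with $\ell=\max(1,\lfloor c_1\sqrt v\rfloor)$,

$$\mathbb P(Y_n=d)\ge c/\sqrt v\qquad\text{for }2\le d\le\ell+1.\tag{4.6}$$

*Step 3: a renewal estimate.* Consider the renewal process started at $0$ whose steps have generating function $B$. By Wald's identity, it has on average at least $(x+1)/B'(1)$ points in $\{0,\dots,x\}$.

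Let $G$ have generating function $\varphi''/\sigma^2$. Then $G+2$ has generating function $wB'(w)/B'(1)$. So (3.2) gives

$$\sum_{d\le\ell+1}\Omega(d)\ge\mathbb E(\ell-G)_+\ge\frac\ell2\,\mathbb P(G\le\ell/2).$$

By (2.2), $G$ is a mixture of sums of three independent geometric variables with means at most $u_1$. Since $\ell\ge c\sqrt v\ge c(1+u_1)$,

$$\mathbb P(G\le\ell/2)\ge\big(1-e^{-\ell/(6(1+u_1))}\big)^3\ge c.$$

Combined with (4.6), this proves the second half of (4.3). □

# A Appendix

## A.1 A monotonicity lemma

The law of $Y_n$ need not be unimodal when $P$ has spikes. The following one-sided property is enough for our purpose.

**Lemma A.1.** Let $f(w)=\sum_zf_zw^z$ be a non-empty finite product of factors $(1-\nu_jw)/(1-q_jw)$, where $0<q_j<1$ and $\nu_j<q_j$. Suppose that the integer $z$ exceeds both $f'(1)/f(1)$ and the number of negative $\nu_j$. Then $f_{z+1}\le f_z$.

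*Proof.* Let $\bar q=\max q_j$. We may multiply $f$ by $(1-\bar qw)^{-\epsilon}$, with $\epsilon>0$ small, and let $\epsilon\to0$ at the end.

Set $R(\zeta)=\zeta^zf(1/\zeta)$. In the upper half-plane, $\mathrm{Im}\log R(\zeta)=g(\zeta)\,\mathrm{Im}\,\zeta$, where

$$g(\zeta)=\int_{\mathbb R}\frac{\omega(x)\,dx}{|\zeta-x|^2},\qquad\omega=z\,1_{(-\infty,0)}-\sum_j1_{(\nu_j,q_j)}-\epsilon\,1_{(0,\bar q)}.$$

We have $\omega\ge1$ on $(-\infty,0)$, $\omega\le-\epsilon$ on $(0,\bar q)$, and $\omega=0$ beyond $\bar q$. Hence $g(\varrho e^{i\alpha})$ has a strictly positive derivative in $\alpha\in(0,\pi)$, and it tends to $+\infty$ as $\alpha\to\pi$.

As $\alpha\to0$, it tends to $-\infty$ if $\varrho\le\bar q$. If $\varrho>\bar q$, it tends to $w\,(z-wf'(w)/f(w))$ with $w=1/\varrho$.

The coefficients of $f$ are non-negative, so $wf'/f$ increases strictly from $0$ to $\infty$ on $(0,1/\bar q)$. The limit at $\alpha=0$ is therefore negative exactly for $\varrho<\varrho_0$, where $\bar q<\varrho_0<1$.

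For each $\varrho<\varrho_0$ there is thus a unique zero $\alpha(\varrho)$ of $g(\varrho e^{i\alpha})$. It is smooth in $\varrho$ and tends to $0$ as $\varrho\to\varrho_0$.

Along this curve $R$ is positive. Write $V=\mathrm{Im}\log R$ in the coordinates $(x,\alpha)$, with $x=\log\varrho$. On the curve $V_\alpha>0$, and the Cauchy–Riemann equations give

$$\frac{d\log R}{dx}=\frac{V_x^2+V_\alpha^2}{V_\alpha}>0.$$

Cauchy's formula gives $f_z-f_{z+1}=\frac1\pi\,\mathrm{Im}\int R\,d(\log\zeta-\zeta)$ over the upper half-circle from $\varrho_0$ to $-\varrho_0$. Deform this half-circle into the above curve, followed by the negative axis. The origin contributes nothing, since $R=\mathrm O(|\zeta|^z)$ there. The negative axis contributes nothing, since the integrand is real on it.

We integrate by parts, and both boundary terms vanish. Hence

$$f_z-f_{z+1}=\frac1\pi\int_0^{\varrho_0}\big(\alpha(\varrho)-\varrho\sin\alpha(\varrho)\big)\,dR\ge0.\qquad\square$$

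The function $\phi(1/\zeta)$ is a positive constant plus simple poles with positive residues, located at the distinct $\lambda_i$. It has one zero between any two consecutive poles, and one to the left of all poles. Therefore $\varphi/\pi_0$ is a product as in lemma A.1, with at most one negative $\nu_j$.

## A.2 Proof of lemma 2.3

Since $Y^\star\le n$, we may assume $n>24$. Write $\mathbb Q=\mathbb Q_{n,k}$, $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Set $U=Y_{n_1}$ and $V=Y_n-U$.

*Choice of a tilt.* Let $\Lambda(\eta)=\log\mathbb Ee^{\eta(1-\xi_1)}$. For $x\le1$ and $\eta>0$ we have

$$x^2e^{\eta x}\le(1+1/\eta)\,x\,(e^{\eta x}-1),$$

because $x/(1-e^{-\eta x})$ increases with $x$. Since $1-\xi_1$ is centered, it follows that

$$\Lambda''(\eta)\le(1+1/\eta)\,\Lambda'(\eta).\tag{A.1}$$

The derivative $\Lambda'$ increases from $0$ to $1$. So there is $\eta>0$ with $n\Lambda'(\eta)=24\,\ell$, where $\ell=1+1/\eta$. If $\eta\le1$, then $\Lambda'(\eta)\le e\eta\sigma^2$. Hence $\ell\le C(1+\sqrt v)$ in all cases.

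Let $\mathbb P_\eta$ be the law tilted by $e^{\eta Y_n}$. Under it, $U$ and $V$ are independent with means at least $8\ell$. By (A.1), their variances are at most $\ell$ times their means. Chebyshev's inequality gives $\mathbb P_\eta(U\ge2)\ge1/2$.

*Removing the reweighting.* Summing over the value $d$ of $Y_n+k$ shows that $\mathbb Q(U=y)$ is proportional to $\mathbb P_\eta(U=y)\,G(y)$, where

$$G(y)=[w^{n_2+k+y-1}]\ (1-qe^{-\eta}w)^{-2}\,\varphi(e^{-\eta}w)^{n_2}.$$

This product has at most $n_2$ negative parameters $\nu_j$. Its logarithmic derivative at $1$ is at most $2/\eta+n_2-8\ell<n_2$. By lemma A.1, $G$ is non-increasing on $y\ge2$.

An increasing and a non-increasing function of one variable have non-positive covariance. So, for $0\le\theta\le1$,

$$\mathbb E_{\mathbb Q}[e^{\theta U}\mid U\ge2]\le\mathbb E_\eta[e^{\theta U}\mid U\ge2]\le2\,e^{\theta n\Lambda'(\eta+\theta)}.$$

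Integrating (A.1) gives $\Lambda'(\eta+\theta)\le e\,(1+\theta\ell)\,\Lambda'(\eta)$. Hence $\mathbb E_{\mathbb Q}\,e^{\theta U_+}\le Ce^{C\theta^2\ell^2}$.

Use $x^p\le(p/\theta)^pe^{\theta x}$ for $x\ge0$, with $\theta=\min(1,\sqrt p/\ell)$. This gives $\|U_+\|_p\le C(\sqrt{pv}+p)$. The same argument applies to $V$. Under $\mathbb Q$ we have $U+V>-k$, and therefore

$$\big\||U|+|V|\big\|_p\le C(\sqrt{pv}+p+k).\tag{A.2}$$

*The maximum.* Put $Z_j=Y_j-jY_n/n$. The steps are exchangeable under $\mathbb Q$. Hence $Z_j/(n-j)$ is a martingale for the filtration generated by $Y_n,Y_1,\dots,Y_j$.

Apply Doob's inequality to it for $j\le n_1$, and to the reversed walk for $j\ge n_1$. This gives $\|\max_j|Z_j|\,\|_p\le C\|Z_{n_1}\|_p$.

Finally, $Y^\star\le|Y_n|+2\max_j|Z_j|$, and both $|Y_n|$ and $|Z_{n_1}|$ are at most $|U|+|V|$. The lemma follows from (A.2). □
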